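# A trust region algorithm for nonsmooth optimization: superlinear convergence under an error bound and for almost all problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bannert's trust region algorithm for minimizing $F(x)=h(f(x))$ judges its steps by a smoothing function. Its main convergence theorem requires a polyhedral $h$, nondegeneracy and second order sufficiency. We treat every finite convex $h$ and every $f\in C^2$. Suppose that the iterates converge to a local minimizer at which a step length error bound holds, and that the model matrices are bounded and satisfy a Dennis–Moré condition for every multiplier. Then eventually all steps are accepted, the trust region is inactive, and convergence is Q-superlinear. If the second order terms are placed inside $h$, the Dennis–Moré condition can be met without any constraint qualification. For almost every linear perturbation of the problem, every bounded infinite run of the unchanged algorithm with exact Hessians converges superlinearly to a local minimizer, and quadratically if the Hessians are locally Lipschitz. We also settle a question left open by Bannert. When the Hessian is formed with the multipliers of the trust region subproblem and the iterates converge to a solution satisfying his hypotheses, these multipliers need not converge, but the distinct iterates always converge Q-superlinearly.

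*Keywords:* Trust region; Nonsmooth optimization; Maratos effect; Error bound; Secant update; Generic convergence

## 1. Introduction

We study the speed of convergence of a trust region algorithm for the problem

$$\text{Minimize}\quad F(x)=h(f(x)),\qquad x\in\mathbb R^n, \tag{1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable. In the method of Fletcher [12], the step $d_k$ from the iterate $x_k$ solves

$$\text{Minimize}\quad h(f(x_k)+f'(x_k)d)+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

A test for descent in $F$ may reject good steps forever (Yuan [23]). This Maratos effect can be removed by a correction step [13, 24]. Bannert [2], influenced by Powell and Yuan [18], instead tests for descent in a smoothing function. It is built from the solution $\delta_\sigma(x)$ of

$$\text{Minimize}\quad h(f(x)+f'(x)d)+\tfrac12\sigma|d|^2,\qquad d\in\mathbb R^n. \tag{3}$$

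His main result [2, Theorem 6.4] says that eventually the full steps are taken and accepted, and that convergence is superlinear. It assumes that $h$ is polyhedral, that $x_k\to x^*$, that nondegeneracy, strict complementarity and second order sufficiency hold at $x^*$, and that $B_k$ tends to the Hessian of the Lagrangian. He remarks that strict complementarity can be dropped.

Later work has weakened such hypotheses for local iterations without an acceptance test. For piecewise linear-quadratic $h$, Burke and Engle [5] proved quadratic convergence of Newton's method. Following Bonnans [3], Sarabi [20] reduced the assumptions to second order sufficiency and a unique multiplier, and he also treated quasi-Newton steps. Parabolically regular constraints are considered in [16]. Hang and Sarabi [15] allow nonunique multipliers in a stabilized method for piecewise linear-quadratic $h$, and name globalization and nonpolyhedral problems as open topics. These papers admit extended-valued $h$, which we do not. For sums of a smooth and a nonsmooth function, the related forward-backward envelope is known to avoid the Maratos effect [22].

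Here $h$ is an arbitrary finite convex function. The only regularity that we ask of the limit point $x^*$ is the error bound

$$|x-x^*|\le\kappa|\delta_\sigma(x)|\qquad\text{for some $\kappa$ and all $x$ near $x^*$}. \tag{4}$$

Bannert's hypotheses imply (4) by [2, Lemma 6.1]. Condition (4) expresses strong metric subregularity of $\partial F$ [10]. For piecewise linear-quadratic $h$ it already follows from quadratic growth of $F$ [6]. We obtain three results.

1. Let $x_k$ converge to a local minimizer satisfying (4), and let the model matrices be bounded and satisfy a condition of Dennis–Moré type [7] for every multiplier. Then eventually all steps are accepted and lie inside the trust region, and convergence is Q-superlinear (Theorem 5.5). For subproblem (2) with exact Hessians, uniqueness of the multiplier ensures the Dennis–Moré condition. If the second order terms are placed inside $h$, no assumption on the multipliers is needed. When the Hessians are locally Lipschitz, a secant update may replace them (Corollary 5.6).

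2. Bannert reports that forming $B_k$ with the multipliers of (2) works slightly better in practice. He leaves open whether these multipliers converge, and notes the same gap in [24]. They need not converge, even under his hypotheses on $x^*$ (Theorem 6.3). Nevertheless, if the limit is a local minimizer with (4) and a unique multiplier, the distinct iterates converge Q-superlinearly (Theorem 6.2).

3. For almost all $(a,b)$, every bounded infinite run of the unchanged algorithm on $h(f(x)+b)-a^Tx$, with exact Hessians and the multipliers of (3), converges Q-superlinearly to a local minimizer. The rate is quadratic if the Hessians are locally Lipschitz (Theorem 7.3). Neither convergence of the iterates nor any property of the limit is assumed.

Second order terms inside $h$ appear in [8, 17], and Anitescu [1] used quadratic constraint models for degenerate nonlinear programs. The generic point of view goes back to Spingarn and Rockafellar [21]; see [9] for semialgebraic composite problems.

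Sections 2 and 3 describe the smoothing function and the algorithm, and Section 4 adapts the global analysis of [2]. The three results are proved in Sections 5, 6 and 7. Section 8 discusses costs and limitations.

We write $|\cdot|$ for the Euclidean and spectral norms and $|\cdot|_F$ for the Frobenius norm. The trust region norm $\|\cdot\|$ is arbitrary, with dual norm $\|\cdot\|_*$. The letters $c,C$ denote positive constants that may change from line to line. Put

$$W(x,\pi):=\sum_{i=1}^m\pi_i\nabla^2f_i(x),\qquad \Lambda(x):=\{\pi\in\partial h(f(x)):f'(x)^T\pi=0\}.$$

A point $x^*$ is *stationary* if $\Lambda(x^*)\neq\emptyset$. We then abbreviate $\Lambda:=\Lambda(x^*)$ and $F^*:=F(x^*)$. We freely use that $h$ is Lipschitz on bounded sets, and that $\partial h$ is monotone, is bounded on bounded sets and has a closed graph.

## 2. The smoothing function

For $\sigma>0$, the solution of (3) is characterized by the existence of a multiplier $\pi_\sigma(x)$ with

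$$\pi_\sigma(x)\in\partial h(f(x)+f'(x)\delta_\sigma(x)),\qquad f'(x)^T\pi_\sigma(x)=-\sigma\delta_\sigma(x). \tag{5}$$

If there are several multipliers, any one may be taken. Bannert's smoothing function is

$$\psi_\sigma(x):=h(f(x)+f'(x)\delta_\sigma(x))+\sigma|\delta_\sigma(x)|^2. \tag{6}$$

We omit $\sigma$ when it is clear from the context. Parts (a) and (b) of the next lemma will replace all arguments about active components.

**Lemma 2.1.** *Let $x\in\mathbb R^n$, $p\in\mathbb R^m$, $\gamma\in\partial h(p)$ and $K\ge\sigma$. Then*

(a) $\psi_\sigma(x)\le h(p)+\pi_\sigma(x)^T(f(x)-p)$,

(b) $\sigma|\delta_\sigma(x)|^2\le(\pi_\sigma(x)-\gamma)^T(f(x)-p)+|f'(x)^T\gamma|\,|\delta_\sigma(x)|$,

(c) $|\delta_K(x)|\le|\delta_\sigma(x)|\le(K/\sigma)|\delta_K(x)|$ *and* $\psi_\sigma(x)\le\psi_K(x)$.

**Proof.** We suppress the argument $x$. By (5),

$$h(p)\ge h(f+f'\delta_\sigma)+\pi_\sigma^T(p-f-f'\delta_\sigma)=\psi_\sigma+\pi_\sigma^T(p-f),$$

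which is (a). Part (b) follows from (5) and $(\pi_\sigma-\gamma)^T(f+f'\delta_\sigma-p)\ge0$. Monotonicity also gives

$$0\le(K\delta_K-\sigma\delta_\sigma)^T(\delta_\sigma-\delta_K)\le(K|\delta_K|-\sigma|\delta_\sigma|)(|\delta_\sigma|-|\delta_K|),$$

and hence the familiar comparison of step lengths in (c). Finally, (a) with $p=f+f'\delta_K$ yields $\psi_\sigma\le h(p)+\sigma\delta_\sigma^T\delta_K\le\psi_K$. □

By (c), the validity of (4) does not depend on $\sigma$. Taking $p=f(x)$ in (a) and (b), we recover two facts from [2]:

$$\psi_\sigma(x)\le F(x),\qquad \sigma|\delta_\sigma(x)|\le|f'(x)^T\gamma|\quad\text{for all }\gamma\in\partial h(f(x)). \tag{7}$$

In particular, $\delta(x)=0$ exactly at stationary points.

Now let $x^*$ be stationary. Local boundedness and closedness of $\partial h$ give the implication

$$x_j\to x^*,\ \ p_j\to f(x^*),\ \ \pi_j\in\partial h(p_j),\ \ f'(x_j)^T\pi_j\to0\quad\Longrightarrow\quad\operatorname{dist}(\pi_j,\Lambda)\to0. \tag{8}$$

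The subgradient inequality for an element of $\Lambda$ shows that, for $x$ near $x^*$ and all $d$,

$$h(f(x)+f'(x)d)\ge F^*-C|x-x^*|\,(|x-x^*|+|d|). \tag{9}$$

**Lemma 2.2.** *Let $x^*$ be stationary and $\sigma$ fixed. As $r:=|x-x^*|\to0$,*

$$|\delta(x)|=O(r),\qquad \psi(x)-F^*=O(r^2),\qquad \operatorname{dist}(\pi(x),\Lambda)\to0.$$

**Proof.** By (7) and (5), $\delta(x)$ and $\pi(x)$ stay bounded. For $\pi^*\in\Lambda$ we have $f'(x)^T\pi^*=O(r)$. Also $f(x)-f(x^*)=f'(x)(x-x^*)+O(r^2)$. Lemma 2.1(b) with $p=f(x^*)$ and $\gamma=\pi^*$ therefore gives $\sigma|\delta(x)|^2\le C(r|\delta(x)|+r^2)$, so $|\delta(x)|=O(r)$. The upper bound for $\psi(x)-F^*$ now follows from Lemma 2.1(a) with the same $p$, and the lower bound from (9). The last claim follows from (8). □

**Lemma 2.3.** *Let $x^*$ be a stationary point satisfying* (4).

(a) *If $x^*$ is a local minimizer of $F$, there are $K,c>0$ with $F(x)\ge\psi_K(x)\ge F^*+c|x-x^*|^2$ near $x^*$.*

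(b) *Otherwise there is $c>0$ such that, for every small $r>0$, some $y$ satisfies $|y-x^*|\le r$ and $F(y)\le F^*-cr^2$.*

**Proof.** By (7), $\delta_K(x)$ is bounded for $K\ge1$ and $|x-x^*|\le1$. For these $K$ and $x$,

$$F(x+\delta_K(x))\le h(f(x)+f'(x)\delta_K(x))+C_0|\delta_K(x)|^2$$

with $C_0$ independent of $K$. Take $K=C_0+1$. By (4), near $x^*$,

$$F(x+\delta_K(x))\le\psi_K(x)-c|x-x^*|^2\le F(x)-c|x-x^*|^2. \tag{10}$$

Lemma 2.2 provides $A\ge1$ with $|x+\delta_K(x)-x^*|\le A|x-x^*|$ near $x^*$. Thus (a) follows from (10).

For (b), choose $w_0$ with $|w_0-x^*|\le r/A$ and $F(w_0)<F^*$, and let $w_{i+1}=w_i+\delta_K(w_i)$. If all $w_i$ stayed within distance $r/A$ of $x^*$, then (10) would force $w_i\to x^*$, although $F(w_i)\le F(w_0)<F^*$. Let $y=w_{i+1}$ be the first point outside this ball. Then $|y-x^*|\le r$ and $|w_i-x^*|\ge r/A^2$, so (10) gives $F(y)\le F^*-cr^2/A^4$. □

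## 3. The algorithm

We state Bannert's algorithm with two additional options: the model may carry second order terms inside $h$, and it may be minimized inexactly. Given symmetric matrices $B_k,T_{k,1},\dots,T_{k,m}$, put

$$\begin{aligned}P_k(d)&:=f(x_k)+f'(x_k)d+\tfrac12\big(d^TT_{k,i}d\big)_{i=1}^m,\\ \Phi_k(d)&:=h(P_k(d))+\tfrac12d^TB_kd,\qquad M_k(\pi):=B_k+\sum_i\pi_iT_{k,i}.\end{aligned} \tag{11}$$

Below, $\psi$, $\pi(\cdot)$ and $\delta_k:=\delta(x_k)$ always refer to the current value of $\sigma$. Fix $\rho\in(0,\frac12)$, $0<\tau_1<1<\tau_2$, and tolerances $\eta_k\ge0$ with $\eta_k\to0$.

When $\|\delta_k\|\le\Delta_k$, we call $d_k$ *admissible* if $\|d_k\|\le\Delta_k$, $\Phi_k(d_k)\le\Phi_k(\delta_k)$, and there are $p_k,\gamma_k,\nu_k$ with

$$\begin{gathered}\gamma_k\in\partial h(p_k),\qquad \nu_k^Td_k=\Delta_k\|\nu_k\|_*,\\ |p_k-P_k(d_k)|\le\eta_k|d_k|^2,\qquad |f'(x_k)^T\gamma_k+M_k(\gamma_k)d_k+\nu_k|\le\eta_k|d_k|.\end{gathered} \tag{12}$$

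Thus $\nu_k$ is normal to the trust region, and it vanishes if $\|d_k\|<\Delta_k$. A global minimizer of $\Phi_k$ on the trust region is admissible with $\eta_k=0$.

**Algorithm 3.1.**

step 0: *Take $x_0$, $\Delta_0>0$, $\sigma>0$ and $k:=0$.*

step 1: *Stop if $\delta_k=0$.*

step 2: *Select the matrices in* (11). *If $\sigma<|B_k|$, set $\sigma:=2|B_k|$. Then double $\sigma$ as long as the following inequality fails:*

$$\psi(x_k)-\Phi_k(\delta_k)\ge\tfrac12\sigma|\delta_k|^2. \tag{13}$$

step 3a: *If $\|\delta_k\|>\Delta_k$, take $d_k:=\delta_k$ and $\gamma_k:=\pi(x_k)$;*

3b: *otherwise take an admissible $d_k$.*

step 4: *Put $y_k:=x_k+d_k$ and $s_k:=4|F(y_k)-\Phi_k(d_k)|/|d_k|^2$. If $\sigma<s_k$, set $\sigma:=2s_k$.*

step 5: *Put $q_k:=(\psi(x_k)-\psi(y_k))/(\psi(x_k)-\Phi_k(d_k))$.*

step 6a: *If $q_k\ge\rho$, accept the step: set $x_{k+1}:=y_k$ and pick $\Delta_{k+1}\in[\|d_k\|,\max(\tau_2\|d_k\|,\Delta_k)]$;*

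6b: *otherwise reject it: set $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\tau_1\|d_k\|$.*

step 7: *Replace $k$ by $k+1$ and return to step* 1.

The doubling in step 2 ends, because $\psi(x_k)-\Phi_k(\delta_k)\ge(\sigma-C)|\delta_k|^2$ with a constant $C$ that remains valid as $\sigma$ grows. Since $\Phi_k(d_k)<\psi(x_k)\le\Phi_k(0)$, we have $d_k\ne0$. By Lemma 2.1(c), the denominator of $q_k$ remains positive if step 4 increases $\sigma$.

If all $T_{k,i}=0$, then $\sigma\ge|B_k|$ implies (13), and no doubling occurs. If in addition $\eta_k=0$ and step 3b takes a global minimizer, we have exactly Algorithm 3.1 of [2]. We call this case the *original algorithm*.

For $\eta_k>0$, finitely many strictly convex subproblems yield an admissible step. Start at $w_0=\delta_k$ and let $w_{j+1}$ minimize

$$h(P_k(w_j)+P_k'(w_j)(w-w_j))+w_j^TB_k(w-w_j)+K|w-w_j|^2$$

on the trust region. For large $K$ we have $\Phi_k(w_{j+1})\le\Phi_k(w_j)-|w_{j+1}-w_j|^2$, so $w_{j+1}-w_j\to0$. The $w_j$ stay away from zero because $\Phi_k(w_0)<\Phi_k(0)$. The optimality conditions for $w_{j+1}$ have the form (12) with residuals $O(|w_{j+1}-w_j|)$. Hence $w_{j+1}$ is admissible for large $j$.

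We shall consider two ways of choosing approximations $H_{k,i}$ to the Hessians.

- *Exact rule:* $H_{k,i}:=\nabla^2f_i(x_k)$.
- *Secant rule:* $H_{0,i}$ is any symmetric matrix. After every step, accepted or not, $H_{k+1,i}:=H_{k,i}^+/(1+|d_k|)$. Here $H^+_{k,i}$ is the symmetric matrix nearest to $H_{k,i}$ in the Frobenius norm that maps $d_k$ to $\nabla f_i(y_k)-\nabla f_i(x_k)$. Whenever this rule is used, we assume that $\nabla^2f$ is locally Lipschitz.

The matrix $H^+_{k,i}$ is Powell's symmetric Broyden update, applied to each component in the spirit of Griewank and Toint [14]. The damping keeps the matrices bounded. Either rule can be combined with either of two models.

- *Outer model:* $B_k:=\sum_i\pi_i(x_k)H_{k,i}$ and $T_{k,i}:=0$.
- *Inner model:* $B_k:=0$ and $T_{k,i}:=H_{k,i}$.

The exact rule with the outer model is the choice made in [2, Corollary 6.5].

## 4. Global convergence

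The algorithm stops only at a stationary point, so from now on we consider infinite runs.

**Lemma 4.1.** *If $\{x_k\}$ is bounded, so are $\{\Delta_k\}$ and $\{d_k\}$. For each of the four choices above, the matrices in* (11) *are then bounded as well.*

**Proof.** Since $\sigma$ never decreases, $\delta_k$ and $\pi(x_k)$ are bounded by (7) and (5). The first claim follows from

$$\|d_k\|\le\max(\Delta_k,\|\delta_k\|),\qquad\Delta_{k+1}\le\max(\Delta_k,\|\delta_k\|,\tau_2\|x_{k+1}-x_k\|),$$

where $\delta_k$ is the vector used in step 3.

For the second claim only the secant rule needs proof. We use the bounded deterioration argument of [4]. Fix $i$, omit it from $H_{k,i}$, and put

$$\bar H_k:=\int_0^1\nabla^2f_i(x_k+td_k)\,dt,\qquad b_k:=|H_k-\nabla^2f_i(x_k)|_F,\qquad \theta_k:=\frac{|(H_k-\bar H_k)d_k|}{|d_k|}.$$

The matrix $H_k^+$ is the orthogonal projection of $H_k$ onto an affine space containing $\bar H_k$, and $|H_k^+-H_k|_F\ge\theta_k$. Hence $|H_k^+-\bar H_k|_F^2\le|H_k-\bar H_k|_F^2-\theta_k^2$. By the Lipschitz condition,

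$$(1+|d_k|)\,b_{k+1}\le\big((b_k+C|d_k|)^2-\theta_k^2\big)^{1/2}+C|d_k|.$$

Thus $b_{k+1}\le\max(b_k,2C)$, and $\{H_k\}$ is bounded. For later use we note the further consequence

$$b_{k+1}^2\le b_k^2-\theta_k^2+C|d_k|. \tag{14}$$

□

The next proof follows [2, Section 4].

**Theorem 4.2.** *Let $\{x_k\}$ and the matrices in* (11) *be bounded. Then $\sigma$ is eventually constant. From then on*

$$\psi(x_k)-\Phi_k(d_k)\ge\tfrac12\sigma|\delta_k|^2,\qquad F(y_k)\le\Phi_k(d_k)+\tfrac14\sigma|d_k|^2, \tag{15}$$

*and every step from* 3a *is accepted. Infinitely many steps are accepted. Every accumulation point $x^*$ is stationary and satisfies $F(x^*)=\lim\psi(x_k)$.*

**Proof.** The numbers $|B_k|$ and $s_k$ are bounded, and (13) holds as soon as $\sigma$ exceeds a constant independent of $k$. So $\sigma$ is bounded. Each change at least doubles it, so there are finitely many changes. Then (15) follows from steps 2–4.

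If $d_k=\delta_k$, then (15) and $\psi\le F$ give $q_k\ge\frac12$. An infinite string of rejections would drive $\Delta_k$ below $\|\delta_k\|$, and is therefore impossible. Each accepted step lowers the bounded sequence $\psi(x_k)$ by at least $\frac12\rho\sigma|\delta_k|^2$. Hence $\psi(x_k)$ converges and $\delta_k\to0$. It remains to pass to the limit in (5) and (6). □

## 5. Local convergence under an error bound

Throughout this section we assume:

(H1) $x_k\to x^*$, and the matrices in (11) are bounded.

(H2) The error bound (4) holds at $x^*$.

By Theorem 4.2, $x^*$ is stationary and we may regard $\sigma$ as constant. All estimates refer to large $k$. Put

$$e_k:=|x_k-x^*|>0,\qquad \epsilon_k:=\max_{\pi\in\Lambda}\frac{|(M_k(\pi)-W(x^*,\pi))d_k|}{|d_k|}.$$

Our Dennis–Moré condition, assumed only where stated, is

(H3) $\epsilon_k\to0$.

For subproblem (2) and a unique multiplier $\pi^*$, it reads $(B_k-W(x^*,\pi^*))d_k=o(|d_k|)$.

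**Lemma 5.1.** *We have*

$$c\,e_k^2\le\psi(x_k)-F^*\le C\,e_k^2. \tag{16}$$

*Accepted steps satisfy $|d_k|\le Ce_k$, and $\sum_k|d_k|<\infty$, the sum being over all steps.*

**Proof.** The values $\psi(x_k)$ decrease to $F^*$. The next accepted step from the point $x_k$ lowers them by at least $\frac12\rho\sigma|\delta_k|^2\ge ce_k^2$. Together with Lemma 2.2 this gives (16). It follows that $e_{k+1}\le Ce_k$, and that each accepted step reduces $\psi(x_k)-F^*$ by at least a fixed fraction. So the accepted steps satisfy $|d_k|\le Ce_k$ and are summable.

For an accepted step, $\Delta_{k+1}\le\Delta_k+\tau_2\|d_k\|$. A rejected step comes from 3b, so $\Delta_{k+1}\le\Delta_k-(1-\tau_1)\|d_k\|$. Adding these inequalities shows that the rejected steps are summable too. □

In particular $d_k\to0$. Let $\pi_k$ be any vectors with $\operatorname{dist}(\pi_k,\Lambda)\to0$. Since $M_k(\pi)-W(x^*,\pi)$ is affine in $\pi$ with bounded coefficients, Taylor's formula gives

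$$\big|\pi_k^T(f(y_k)-P_k(d_k))-\tfrac12d_k^TB_kd_k\big|\le(\tfrac12\epsilon_k+o(1))|d_k|^2, \tag{17}$$

$$\big|f'(y_k)^T\pi_k-f'(x_k)^T\pi_k-M_k(\pi_k)d_k\big|\le(\epsilon_k+o(1))|d_k|. \tag{18}$$

The same is true along subsequences.

**Lemma 5.2.** (a) *For every fixed $K>0$,*

$$\psi_K(y_k)\le\Phi_k(d_k)+(\tfrac12\epsilon_k+o(1))|d_k|^2.$$

(b) *If* (H3) *holds, then $|y_k-x^*|=o(|d_k|)$ along the indices with $\|d_k\|<\Delta_k$.*

**Proof.** For (a), apply Lemma 2.1(a) at $y_k$ with $p=P_k(d_k)$. Then use (17) for $\pi_K(y_k)$, as Lemma 2.2 permits.

In (b), the step comes from 3b and $\nu_k=0$. By (12) and (8), $\operatorname{dist}(\gamma_k,\Lambda)\to0$. Thus (18) and (12) give $f'(y_k)^T\gamma_k=o(|d_k|)$. Applying (17) to both $\pi(y_k)$ and $\gamma_k$, and using (12), we get

$$(\pi(y_k)-\gamma_k)^T(f(y_k)-p_k)=o(|d_k|^2).$$

Lemma 2.1(b) now yields $\sigma|\delta(y_k)|^2\le o(|d_k|^2)+o(|d_k|)|\delta(y_k)|$. So $\delta(y_k)=o(|d_k|)$, and (H2) completes the proof. □

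Part (a) with $K=\sigma$, together with (15) and (H2), shows that

$$1-q_k\le C(\epsilon_k+o(1))\,|d_k|^2/e_k^2. \tag{19}$$

**Lemma 5.3.** *If $x^*$ is a local minimizer, there is $\bar\epsilon>0$ such that every step with $k$ large and $\epsilon_k\le\bar\epsilon$ is accepted.*

**Proof.** Take $K$ and $c$ from Lemma 2.3(a). For such a step, Lemma 5.2(a), (15) and (16) give

$$c|y_k-x^*|^2\le\psi_K(y_k)-F^*\le Ce_k^2+\bar\epsilon|d_k|^2.$$

Since $|d_k|^2\le2|y_k-x^*|^2+2e_k^2$, any $\bar\epsilon\le c/4$ yields $|d_k|\le Ce_k$ with $C$ independent of $\bar\epsilon$. By (19), $q_k\ge\rho$ if $\bar\epsilon$ is small enough. □

To exclude limits that are not minimizers, we use the following stronger form of (H3):

$$\max_{\pi\in\Lambda}|M_k(\pi)-W(x^*,\pi)|\to0. \tag{20}$$

**Lemma 5.4.** *Assume* (20), *and suppose that $x^*$ is not a local minimizer. If $e_k\le r_k\to0$, then $\min_{|d|\le3r_k}\Phi_k(d)\le F^*-cr_k^2$ for large $k$.*

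**Proof.** Write $r=r_k$. Lemma 2.3(b) provides $y$ with $|y-x^*|\le r$ and $F(y)\le F^*-c_0r^2$. Put $w=y-x_k$, so that $|w|\le2r$. The model may be inaccurate at $w$, and we correct this by a short step $z$.

For $N\ge1$, let $z$ minimize $h(P_k(w)+f'(x_k)z)+\frac12N|z|^2$. With $p:=P_k(w)+f'(x_k)z$, there is $\lambda\in\partial h(p)$ such that $f'(x_k)^T\lambda=-Nz$. As in (7), $z$ is bounded independently of $k$ and $N$, and so is $\lambda$. The subgradient inequality reads

$$h(p)+\lambda^T(f(y)-P_k(w))+N|z|^2\le F(y). \tag{21}$$

Here $f(y)-P_k(w)=O(r^2)$. By (9) and the Lipschitz continuity of $h$, we have $h(p)\ge F^*-Cr(r+|z|)$. Hence $N|z|^2\le Cr(r+|z|)$, and so $|z|\le Cr/\sqrt N$ with $C$ independent of $N$.

For fixed $N$, (8) gives $\operatorname{dist}(\lambda,\Lambda)\to0$. By (20), $\lambda^T(f(y)-P_k(w))=\frac12w^TB_kw+o(r^2)$. Using (21) again,

$$\Phi_k(w+z)\le h(p)+\tfrac12w^TB_kw+Cr|z|\le F^*-c_0r^2+Cr^2/\sqrt N+o(r^2).$$

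Choose $N$ so large that $|z|\le r$ and $C/\sqrt N\le c_0/2$. □

We can now prove the main theorem.

**Theorem 5.5.** *Let $h$ be any finite convex function, and assume* (H1)–(H3).

(a) *Accepted steps satisfy $\|d_k\|<\Delta_k$ for large $k$, and $e_{k+1}=o(e_k)$ along them.*

(b) *If $x^*$ is a local minimizer, all steps with large $k$ are accepted. Hence $x_k\to x^*$ Q-superlinearly.*

(c) *If* (20) *holds and step* 3b *takes global minimizers, then $x^*$ is a local minimizer, so that* (b) *applies.*

**Proof.** (a) Call $k$ *restricted* if step $k$ is accepted and $\|d_k\|\ge\Delta_k$. By Lemma 5.1, $\Delta_k/e_k$ is bounded along the restricted indices. We claim that $\Delta_{k+1}/e_{k+1}\to\infty$ along the other indices.

Along rejected steps, (19) forces $|d_k|/e_k\to\infty$, while $\Delta_{k+1}=\tau_1\|d_k\|$ and $e_{k+1}=e_k$. Along accepted steps with $\|d_k\|<\Delta_k$, Lemma 5.2(b) gives $e_{k+1}=o(|d_k|)$, while $\Delta_{k+1}\ge\|d_k\|$. This proves the claim.

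Consequently, if a large index is not restricted, neither is its successor. Moreover, the large indices cannot all be restricted, since then $\|d_{k+1}\|\ge\Delta_{k+1}\ge\|d_k\|$ would contradict $d_k\to0$. So no large index is restricted, and $\Delta_k/e_k\to\infty$. Along accepted steps we obtain $e_{k+1}=o(|d_k|)=o(e_k)$.

(b) This follows from (a) and Lemma 5.3.

(c) Steps from 3a are restricted, so eventually they do not occur. Choose $\alpha>0$ such that $|d|\le3\alpha$ implies $\|d\|\le1$, and put $r_k:=\max(e_k,\alpha\|d_k\|)$. For large $k$ we have $r_k\le\alpha\Delta_k$, so the ball $|d|\le3r_k$ lies in the trust region. If $x^*$ were not a local minimizer, Lemmas 5.4 and 5.2(a) would give

$$\psi(y_k)\le F^*-cr_k^2+o(r_k^2)<F^*$$

for all large $k$. At an accepted step this contradicts (16). □

The proof uses second derivatives only near $x^*$; elsewhere a locally Lipschitz $f'$ suffices. Under the hypotheses of [2, Theorem 6.4], the multiplier is unique and (4) and (20) hold. So Theorem 5.5 applies, and [2, Theorem 6.2] identifies the interior steps with the steps $d_k^*$ of that paper.

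For the outer model we need the condition

$$W(x^*,\pi)\ \text{ is the same for all }\pi\in\Lambda. \tag{22}$$

It holds in particular if the multiplier is unique.

**Corollary 5.6.** *Let $x_k$ converge to a point satisfying* (4). *Use the exact or the secant rule, either with the inner model, or with the outer model under* (22). *Then* (H1)–(H3) *hold. With the exact rule,* (20) *holds as well.*

**Proof.** Lemma 4.1 gives (H1). For the exact rule, $H_{k,i}\to\nabla^2f_i(x^*)$. For the secant rule, (14) and Lemma 5.1 give $\sum\theta_k^2<\infty$, so $(H_{k,i}-\nabla^2f_i(x^*))d_k=o(|d_k|)$. This settles the inner model. For the outer model we also use that $W(x^*,\pi(x_k))$ tends to the common value in (22), by Lemma 2.2. □

As in [3], a quadratic rate follows from a primal-dual error bound. We require, for some $\pi^*\in\Lambda$ and all $(x,p,\pi)$ near $(x^*,f(x^*),\pi^*)$ with $\pi\in\partial h(p)$, that

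$$|x-x^*|+|\pi-\pi^*|\le C\big(|f'(x)^T\pi|+|p-f(x)|\big). \tag{23}$$

Then $\pi^*$ is isolated in the convex set $\Lambda$, so $\Lambda=\{\pi^*\}$. Inserting (5) and using Lemma 2.2, we obtain (4) and $\pi(x)-\pi^*=O(|x-x^*|)$.

**Corollary 5.7.** *Let the original algorithm, with the exact rule and the outer model, converge to a point satisfying* (23). *If $\nabla^2f$ is locally Lipschitz, convergence is Q-quadratic.*

**Proof.** By Corollary 5.6 and Theorem 5.5, eventually $x_{k+1}=y_k$, $\nu_k=0$ and $|d_k|\le Ce_k$. By (8), $\gamma_k\to\pi^*$. Moreover,

$$p_k-f(y_k)=O(e_k^2),\qquad f'(y_k)^T\gamma_k=W(x_k,\gamma_k-\pi(x_k))d_k+O(e_k^2).$$

Thus (23) gives $e_{k+1}+|\gamma_k-\pi^*|\le C(e_k^2+e_k|\gamma_k-\pi^*|)$. The last term is absorbed by the left-hand side. □

## 6. Local convergence with the multipliers of the trust region subproblem

We turn to the alternative proposed at the end of [2, Section 6]. In this section $B_0$ is arbitrary and

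$$T_{k,i}=0,\qquad\eta_k=0,\qquad B_{k+1}:=W(x_{k+1},\gamma_k). \tag{24}$$

We assume that $x_k$ converges to a local minimizer $x^*$ satisfying (4) and (22). Since $\gamma_k\in\partial h(f(x_k)+f'(x_k)d_k)$, the first part of Lemma 4.1 shows that $\{B_k\}$ is bounded. So (H1) and (H2) hold.

The difficulty is that an active trust region may push $\gamma_k$ away from $\Lambda$. The next lemma shows that this can happen only after a step that has reduced the error quadratically.

**Lemma 6.1.** *For large $k$ we have $|d_k|\ge ce_k$. If $j<k$ is the index of the last accepted step before $k$, then*

$$|f'(x_k)^T\gamma_k|\le C\Big(|d_k|+\frac{e_j^2}{\max(\Delta_k,e_k)}\Big).$$

**Proof.** Lemma 2.1(a) with $p=P_k(d_k)$, the bound $|B_k|\le\sigma$, and (15) give

$$\tfrac12\sigma|\delta_k|^2\le\psi(x_k)-\Phi_k(d_k)\le\sigma\delta_k^Td_k+\tfrac12\sigma|d_k|^2.$$

Hence $|d_k|\ge(\sqrt2-1)|\delta_k|\ge ce_k$.

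In step 3a, $|f'(x_k)^T\gamma_k|=\sigma|d_k|$ and there is nothing more to prove. In step 3b, $f'(x_k)^T\gamma_k=-B_kd_k-\nu_k$. The subgradient inequality at $p_k$ and (9) give

$$F(x_k)\ge h(p_k)+d_k^TB_kd_k+\Delta_k\|\nu_k\|_*\ge F^*-C|d_k|^2+c\Delta_k|\nu_k|.$$

On the other hand $x_k=y_j$, so (15) and Lemma 5.1 give

$$F(x_k)\le\psi(x_j)+\tfrac14\sigma|d_j|^2\le F^*+Ce_j^2.$$

The assertion follows because $\Delta_k\ge\|d_k\|\ge ce_k$. □

**Theorem 6.2.** *Use* (24), *and let $x_k$ converge to a local minimizer satisfying* (4) *and* (22). *Then exactly one of the following alternatives holds.*

(I) *All steps with large $k$ are accepted and satisfy $\|d_k\|<\Delta_k$. Moreover $\operatorname{dist}(\gamma_k,\Lambda)\to0$ and $e_{k+1}=o(e_k)$.*

(II) *Accepted and rejected steps eventually alternate, $\gamma_k$ stays away from $\Lambda$ along the accepted steps, and $e_{k+2}=O(e_k^2)$.*

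*In both cases the sequence of distinct iterates converges Q-superlinearly.*

**Proof.** By (22), $\epsilon_{k+1}\le C\operatorname{dist}(\gamma_k,\Lambda)+o(1)$. Lemma 5.3 therefore provides $c_1>0$ such that, for large $k$, step $k+1$ is accepted whenever $\operatorname{dist}(\gamma_k,\Lambda)\le c_1$.

If step $k-1$ is accepted, then $\Delta_k\ge\|d_{k-1}\|\ge ce_{k-1}$. By Lemma 6.1 and (8), $\operatorname{dist}(\gamma_k,\Lambda)\to0$ along these $k$. So for large $k$, acceptance of step $k-1$ implies acceptance of step $k+1$. Since infinitely many steps are accepted, eventually either all steps are accepted or exactly those of one parity are.

In the first case $\operatorname{dist}(\gamma_k,\Lambda)\to0$. Then (H3) holds, and Theorem 5.5 gives (I).

In the second case, let $k$ be a large accepted index. Step $k+1$ is rejected, so $\operatorname{dist}(\gamma_k,\Lambda)>c_1$. By (8), $|f'(x_k)^T\gamma_k|$ is bounded away from zero along these $k$. Lemma 6.1 with $j=k-2$ gives $e_k\le Ce_{k-2}^2$. This extends to rejected $k$, for which $e_k=e_{k+1}$ and $e_{k-2}=e_{k-1}$. □

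Alternative (II) does occur, even in the setting of [2].

**Theorem 6.3.** *There are a polyhedral $h$, a map $f\in C^\infty(\mathbb R^2,\mathbb R^2)$ and a minimizer $x^*$ satisfying nondegeneracy, strict complementarity and second order sufficiency, together with a run of the original algorithm under* (24), *such that $x_k\to x^*$, every second step is rejected, and $\{\gamma_k\}$ does not converge. All subproblems* (2) *in this run are strictly convex and have unique multipliers.*

**Proof.** Let $t_0=\frac1{10}$, $t_{j+1}=t_j^2/(1+2t_j)$ and $z_j=(t_j,0)$. Omitting the index $j$, define

$$\ell=1+2t,\quad a=\frac{t+t^2}{\ell},\quad\beta=e^{-1/t},\quad\theta=\frac{\ell\beta}{2a},\quad\omega=\frac{\theta(1+8\beta)-\beta(1+4\beta)}4.$$

Then $t_j-a_j=t_{j+1}$. As $j\to\infty$ we have $a\sim t$ and $\omega\sim\theta/4$, and $\beta,\theta,\omega$ are smaller than every power of $t$.

Let $\chi\in C^\infty(\mathbb R^2)$ equal $1$ near the origin and vanish for $|x|\ge\frac14$. With $x=(u,v)$, put $h(p)=p_1+|p_2|$ and

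$$f(x)=\begin{pmatrix}\frac12v^2\\u+u^2-v^2\end{pmatrix}+\sum_j\chi\Big(\frac{x-z_j}{t_j}\Big)\begin{pmatrix}\theta_j(u-t_j)v+\frac12\omega_jv^2\\\ell_j\beta_jv\end{pmatrix}.$$

The terms of the sum have disjoint supports in the cone $|v|\le u/3$. The series converges uniformly with all its derivatives, and these vanish at $x^*=0$. The multiplier $\pi^*=(1,0)$ is unique and lies in the relative interior of $\partial h(0)$. Also $\nabla f_2(0)=(1,0)$, and $W(0,\pi^*)=\operatorname{diag}(0,1)$ is positive definite on $\{u=0\}$. So $x^*$ satisfies (A1)–(A5) of [2].

Use the maximum norm, $\tau_1=\frac14$ and $\sigma=6$. At $z=z_j$, with a multiplier $(1,\lambda)$ in (24), the model is

$$\Phi(d)=\ell\,|a+d_1+\beta d_2|+\tfrac12d^TB(\lambda)d,\qquad B(\lambda)=\begin{pmatrix}2\lambda&\theta\\\theta&1+\omega-2\lambda\end{pmatrix}.$$

Let $j$ be large. Then $\delta(z)=-a(1,\beta)/(1+\beta^2)$, so $\|\delta(z)\|<a$ and $\psi(z)\sim6a^2$. Suppose that the algorithm is at $z$ with matrix $B(\frac12)$ and radius $\Delta>4a$. We follow two iterations.

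*First iteration.* The matrix $B(\frac12)$ is positive definite, since $\omega>\theta^2$. The vector $d=a(-1-4\beta,\,4)$ satisfies

$$a+d_1+\beta d_2=0,\qquad B(\tfrac12)d=-\lambda'\ell\,(1,\beta),\qquad\lambda':=a(1+4\beta-4\theta)/\ell\sim a.$$

As $\|d\|=4a<\Delta$, it solves (2), with unique multiplier $(1,\lambda')$. The point $y=z+d$ lies outside the cone above, so $f_1(y)=8a^2$ and $f_2(y)\sim-15a^2$. Thus $F(y)\sim23a^2$, while $\Phi(d)\sim\frac12a^2$ and $|d|^2\sim17a^2$. Hence $s_k\to90/17<6$.

Since $h$ is positively homogeneous, (5) gives $\psi(y)=\pi(y)^Tf(y)$. By Lemma 2.2, $\psi(y)\sim8a^2$, which exceeds $\psi(z)$. The step is rejected, and the radius becomes $a$.

*Second iteration.* The matrix $B(\lambda')$ is positive definite, and step 3b applies because $\|\delta(z)\|<a$. For $d=(-a,0)$,

$$\tfrac12\ell\,(1,\beta)+B(\lambda')d=(\tfrac12\ell-2\lambda'a,\ 0),$$

which is an inward normal to the trust region at $d$. So $d$ solves (2) with multiplier $(1,\frac12)$. The second component of the optimality condition determines this multiplier uniquely, since $\beta\ne0$.

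Now $y=z_{j+1}$, $\psi(y)\le F(y)=a^2$ and $\Phi(d)=o(a^2)$. Hence $s_k\to4$ and $\liminf q_k\ge\frac56$, and the step is accepted.

Both matrices have norm less than $6$, so $\sigma$ has not changed. The algorithm is now at $z_{j+1}$, with the matrix $B(\frac12)$ belonging to that point and with radius at least $a_j>4a_{j+1}$. A run started in this state with $j$ large therefore repeats the pattern forever. Its multipliers accumulate at both $(1,0)$ and $(1,\frac12)$. □

## 7. Convergence for almost all problems

For $a\in\mathbb R^n$ and $b\in\mathbb R^m$, consider

$$F_{a,b}(x):=h(f(x)+b)-a^Tx. \tag{25}$$

This has the form (1), with inner map $x\mapsto(f(x)+b,-a^Tx)$ and outer function $(p,t)\mapsto h(p)+t$.

We use Minty's parametrization of the graph of $\partial h$, as in Rockafellar [19]. Let $J=(I+\partial h)^{-1}$ be the proximal map. Both $J$ and $I-J$ are nonexpansive, and $\pi\in\partial h(p)$ if and only if $p=J(p+\pi)$. The Moreau envelope $E(z)=h(J(z))+\frac12|z-J(z)|^2$ has gradient $z-J(z)$.

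Our first lemma concerns problem (1). It removes the minimality assumption from Theorem 5.5(b).

**Lemma 7.1.** *Assume* (H1), (H3) *and* (23), *and let $J$ be differentiable at $z^*=f(x^*)+\pi^*$. Then only finitely many steps are rejected.*

**Proof.** Suppose not, and work along the rejected steps, which come from 3b. Put $r=|d_k|$. By (19), $e_k=o(r)$, so $y_k-x^*=d_k+o(r)$. From (12),

$$p_k=f(y_k)+O(r^2),\qquad f'(y_k)^T\gamma_k=-\nu_k+O(r),\qquad\nu_k^T(y_k-x^*)\ge cr|\nu_k|.$$

Monotonicity gives

$$0\le(\gamma_k-\pi^*)^T(p_k-f(x^*))=-\nu_k^T(y_k-x^*)+O(r^2),$$

so $\nu_k=O(r)$. Thus $\gamma_k\to\pi^*$ by (8), and (18) gives $f'(y_k)^T\gamma_k=-\nu_k+o(r)$. Now (23) at $(y_k,p_k,\gamma_k)$ yields $|\nu_k|\ge cr$ and $\gamma_k-\pi^*=O(r)$.

Put $z_k=p_k+\gamma_k=z^*+O(r)$ and $\bar\pi=\frac12(\gamma_k+\pi^*)$. Since $\nabla E$ is differentiable at $z^*$,

$$E(z_k)-E(z^*)=\bar\pi^T(z_k-z^*)+o(r^2).$$

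Subtracting $\frac12|\gamma_k|^2-\frac12|\pi^*|^2=\bar\pi^T(\gamma_k-\pi^*)$ leaves $h(p_k)-F^*=\bar\pi^T(p_k-f(x^*))+o(r^2)$. By (12) and (17),

$$\Phi_k(d_k)-F^*=\bar\pi^T(f(y_k)-f(x^*))+o(r^2).$$

Expand $\gamma_k^Tf$ at $y_k$ and $\pi^{*T}f$ at $x^*$. The second order terms cancel up to $o(r^2)$, and we get

$$\Phi_k(d_k)-F^*=\tfrac12\gamma_k^Tf'(y_k)(y_k-x^*)+o(r^2)\le-cr^2.$$

Since $\psi(x_k)\ge F^*$, the denominator of $q_k$ is at least $cr^2$. Lemma 5.2(a) then gives $\liminf q_k\ge1$, a contradiction. □

**Lemma 7.2.** *For almost every $(a,b)\in\mathbb R^{n+m}$, problem* (25) *has the following properties.*

(a) *At every stationary point,* (23) *and the differentiability assumption of Lemma* 7.1 *hold.*

(b) *Distinct stationary points have distinct values of $F_{a,b}$.*

**Proof.** For $w=(x,z)$ write $p=J(z)$ and $\pi=z-J(z)$, and define the locally Lipschitz map

$$G:\mathbb R^{n+m}\to\mathbb R^{n+m},\qquad G(w):=(f'(x)^T\pi,\ p-f(x)).$$

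The solutions of $G(w)=(a,b)$ correspond to the stationary points $x$ of (25) with their multipliers $(\pi,1)$. Call $w$ *regular* if $G'(w)$ exists and is nonsingular.

By Rademacher's theorem, $G$ is differentiable outside a null set, and a locally Lipschitz map takes this set to a null set. By the area formula, the measure of $G(Z)$ is at most $\int_Z|\det G'|$ for every measurable $Z$ (see [11] for both results). So the points with singular derivative also have a null image. Hence, for almost every $(a,b)$, all solutions of $G(w)=(a,b)$ are regular.

If $w$ is regular, then $J$ is differentiable at $z$, and for some integer $i\ge1$,

$$|w'-w|\le i\,|G(w')-G(w)|\qquad\text{whenever }|w'-w|\le1/i. \tag{26}$$

Since $I-J$ is nonexpansive, (26) gives (23) for problem (25). The proximal map of the outer function is $(z,t)\mapsto(J(z),t-1)$. This proves (a).

For (b), let $V(w):=h(p)-a^Tx$, where $(a,b)=G(w)$. This is the stationary value $F_{a,b}(x)$. Use primes for the quantities belonging to $w'$. The difference $h(p')-h(p)$ lies between $\pi^T(p'-p)$ and $\pi'^T(p'-p)$. Also $p'-p=f(x')-f(x)+b'-b$ and $f'(x)^T\pi=a$. Therefore, as $w'\to w$,

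$$V(w')-V(w)=\pi^T(b'-b)-x^T(a'-a)+O(|w'-w|^2). \tag{27}$$

For fixed $i$, consider the pairs $(w,\tilde w)$ of points satisfying (26) such that $G(w)=G(\tilde w)$, $V(w)=V(\tilde w)$ and $x\ne\tilde x$. Divide this set into countably many pieces of diameter at most $1/i$. Let $A$ be the image of one piece under $(w,\tilde w)\mapsto G(w)$. It suffices to show that $A$ is null.

Fix $(a,b)\in A$, with corresponding pair $(w,\tilde w)$. For $(a',b')\in A$, subtract the expansions (27) at $w$ and $\tilde w$ and use (26):

$$(\tilde x-x)^T(a'-a)+(\pi-\tilde\pi)^T(b'-b)=O(|a'-a|^2+|b'-b|^2).$$

As $x\ne\tilde x$, the part of $A$ within distance $r$ of $(a,b)$ lies in a slab of width $O(r^2)$. So $A$ has outer density zero at each of its points. By Lebesgue's density theorem, any set has outer density one at almost all of its points. Hence $A$ is null. □

**Theorem 7.3.** *Let $h$ be finite and convex and let $f\in C^2$. For all $(a,b)$ outside a null set depending only on $h$ and $f$, the following holds. Apply Algorithm* 3.1 *to* (25), *with arbitrary starting values and any of the four choices of matrices in Section* 3 *(the secant rule requiring $\nabla^2f$ to be locally Lipschitz). Suppose that it generates a bounded infinite sequence.*

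(a) *The sequence converges Q-superlinearly to a stationary point. All steps with large $k$ are accepted and satisfy $\|d_k\|<\Delta_k$.*

(b) *For the original algorithm with the exact rule and the outer model, the limit is a local minimizer with quadratic growth. If $\nabla^2f$ is locally Lipschitz, convergence is Q-quadratic.*

**Proof.** Take $(a,b)$ as in Lemma 7.2. By Lemma 4.1 and Theorem 4.2, all accumulation points are stationary and have the same value. So there is only one, and the sequence converges. Its limit satisfies (23), hence (4) and (22). Corollary 5.6 gives (H1)–(H3). Part (a) now follows from Theorem 5.5(a) and Lemma 7.1. Part (b) follows from Theorem 5.5(c), Lemma 2.3(a) and Corollary 5.7. □

## 8. Discussion

Table 1 lists what each variant needs for Q-superlinear convergence, given that the iterates converge to a local minimizer satisfying (4). Every variant evaluates $f$ and $f'$ once per iteration.

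**Table 1.** Requirements of the four variants

| Model | Rule | Evaluates $\nabla^2f$ | Smoothness of $\nabla^2f$ | Condition on multipliers |
|---|---|---|---|---|
| outer | exact | yes | continuous | (22) |
| outer | secant | no | locally Lipschitz | (22) |
| inner | exact | yes | continuous | none |
| inner | secant | no | locally Lipschitz | none |

The original algorithm cannot do without some condition on the multipliers. Take $h(p)=|p|$ and $f(x)=x^2$. Then $\delta_\sigma(x)=-\min(\frac12,\frac2\sigma)x$, so (4) holds at $0$, but (22) fails. On the half-line where $x_k^2+2x_kd<0$, any stationary point of the model in (2) is a strict local maximizer. Hence every solution of (2) inside the trust region satisfies $|x_k+d_k|\ge\frac12|x_k|$, whatever $B_k$ is. The inner model removes this obstruction.

This generality has a cost. The secant rule stores $m$ matrices, and the inner model does not lead to a quadratic program even when $h$ is polyhedral. With positive tolerances, finitely many convex subproblems suffice in each iteration, but we have not bounded their number uniformly in $k$. Finally, (4) forces $x^*$ to be an isolated stationary point. Nonisolated solutions and extended-valued $h$ are not covered.
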